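# Tight Width Minimisation of Nested Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested dependencies are a standard language for schema mappings. They can be viewed as quantified conjunctive queries whose universal quantifiers are guarded by conjunctive queries over a separate source signature. We prove that the least width of a first-order sentence equivalent, on finite structures, to a given nested dependency is computable and is attained by a nested dependency. Self-joins and quantifier alternation are unrestricted. For ordinary source-to-target tuple-generating dependencies, the associated decision problem is NP-complete. The proof rests on a syntactic weakening, called the derivative, which transfers pebble-game lower bounds from self-join-free sentences to sentences with self-joins.

## 1 Introduction

**Background.** The *width* of a first-order formula is the largest number of free variables in any of its subformulae. It governs the exponent of bottom-up evaluation, so one would like to replace a sentence by an equivalent one of least width. This least width is the *logical width* of the sentence. It cannot be computed for first-order logic [AW12], or even for positive logic [BC14].

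Bova and Chen [BC19] showed that the logical width of an existential-positive sentence is computable and is attained by an existential-positive sentence. Rossman [Ros25] proved a related preservation theorem. Chen and Mengel [CM26] minimise the width of a positive sentence relative to a fixed list of syntactic transformations. Recently, Chen, Mogavero and Thompson [CMT26] proved that these transformations reach the logical width of every *self-join-free* quantified conjunctive query (QCQ). Their result allows any quantifier alternation. However, it excludes repeated relation symbols, and it gives universal quantifiers no way to range over the answers to a query.

**Nested Dependencies.** Both features are present in *nested dependencies*, also called nested tuple-generating dependencies or nested tgds [FHH+06, tCK09, KPSS14]. An example is
$$\forall d\,\bigl(\mathit{Dept}(d)\to\exists x\,(\mathit{Unit}(x,d)\wedge\forall e\,(\mathit{Works}(e,d)\to \mathit{Member}(x,e)))\bigr).$$
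The guards are conjunctive queries over a *source* signature, and do not mention the existential variables such as $x$. All other atoms are over a disjoint *target* signature. The language contains the source-to-target tgds of data exchange [FKMP05]. It also contains every QCQ, with or without self-joins, whose universal variables are relativised to unary source relations.

**Rewriting.** Three examples show what a minimisation procedure has to handle. In
$$\varphi_1=\forall p\,\bigl(P(p)\to\exists x\,\exists x'\,(R(p,x)\wedge S(x,x')\wedge(Q(p)\to T(x')))\bigr),$$
the three conjuncts form a triangle on $p,x,x'$, and moving quantifiers leaves the width at $3$. Yet $\varphi_1$ is equivalent to the conjunction of two sentences of width $2$:
$$\forall p\,(P(p)\to\exists x\,(R(p,x)\wedge\exists x'\,S(x,x'))),$$
$$\forall p\,(P(p)\wedge Q(p)\to\exists x\,(R(p,x)\wedge\exists x'\,(S(x,x')\wedge T(x')))).$$
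So case distinctions are needed even without self-joins. Next,
$$\varphi_2=\forall p\,\forall q\,\bigl(P(p,q)\to\exists x\,\forall y\,(E(p,y)\wedge F(q,y)\to R(x,y))\bigr)$$
has a single binary target atom, but its logical width is $4$ (Corollary 4.4). Source and target therefore cannot be optimised separately. Finally, in
$$\varphi_3=\forall y_1\cdots\forall y_n\Bigl(\bigwedge_i D(y_i)\to\exists x\bigwedge_i R(x,y_i)\Bigr)\ \wedge\ \exists x\,\forall y\,(D(y)\to R(x,y)),$$
self-joins make the wide conjunct follow from a narrow one that has a different quantifier order.

**Contributions.** We solve width minimisation for the whole language.

**Theorem 1.1 (Main Result).** *There is an algorithm that, given a nested dependency $\varphi$, outputs an equivalent nested dependency whose width is least among all first-order sentences equivalent to $\varphi$ on finite structures.*

Thus negation, disjunction and equality never save a variable in expressing a nested dependency. Neither do infinitary connectives (Theorem 4.3). For ordinary source-to-target tgds, deciding whether the logical width is at most a given $k$ is NP-complete (Corollary 4.5).

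We first write $\varphi$ as a conjunction of *rules*, whose width is controlled by treewidth. A rule that is too wide is then replaced by its *derivative*, a weakening that deletes atoms, identifies variables and moves universal quantifiers outwards. The central theorem says that this replacement preserves equivalence whenever $\varphi$ can be expressed with $k$ variables at all.

Our lower bound starts from the structures of [CMT26], which extend those of [BC19] and [CFI92]. The normal form is close to the layered formulae of [Che17] and the regions of [CM26]. Composing a homomorphism with a projection to obtain an endomorphism is familiar from [Gro07, BC19], and repeated copies of an inner implication appear in [KPSS14]. What is new is the derivative and the theorem relating it to pebble games.

**On the role of guards.** We use the fact that universal variables range over source values only, so that an existential witness creates no further obligations. The conjecture of [CMT26] on cores concerns one-sorted QCQs with unguarded universal quantifiers, and is not addressed here.

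**Organisation.** Section 2 fixes notation. Section 3 develops the normal form and the derivative. Section 4 derives the main results from two theorems, which are proved in Sections 5 and 6.

## 2 Preliminaries

**Graphs.** We write $\mathsf{tw}(G)$ for the treewidth of a graph $G$, taking it to be $0$ if $G$ is empty. So, for $k\ge1$, we have $\mathsf{tw}(G)<k$ exactly when $G$ has a tree decomposition with bags of size at most $k$. Every clique lies in some bag.

**Structures and Logic.** Signatures are finite and relational, with positive arities. Structures are finite and non-empty, and entailment and equivalence refer to such structures. First-order formulae may use equality. We write $\mathsf{logwidth}(\varphi)$ for the least width of a first-order sentence equivalent to $\varphi$. A finite set of sentences is identified with its conjunction.

Fix disjoint signatures $\sigma$ (the source) and $\tau$ (the target). Variables are of two kinds, *universal* and *existential*; the distinction is purely syntactic. A *guard* is a formula built from $\top$ and $\sigma$-atoms by $\wedge$ and $\exists$, in which only variables of the universal kind occur. *Nested formulae* are generated by
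$$\psi::=\top\mid\alpha\mid\psi\wedge\psi\mid\exists x\,\psi\mid\forall\bar y\,(\gamma\to\psi).$$
Here $\alpha$ is a $\tau$-atom, $x$ is existential, $\gamma$ is a guard, and $\bar y$ is a possibly empty tuple of free variables of $\gamma$. A *nested dependency* is a nested formula without free variables. It is evaluated in ordinary one-sorted $(\sigma\cup\tau)$-structures. A *source-to-target tgd* is a nested dependency $\forall\bar y\,(\beta\to\exists\bar x\,\alpha)$ in which $\beta$ and $\alpha$ are conjunctions of atoms.

**Theorem 2.1 ([KPSS14]).** *Entailment between nested dependencies is decidable.*

To reach the syntax of [KPSS14], turn the quantifiers inside guards into universal quantifiers in front of the implication. Empty guards and empty tuples can be avoided by using a dummy variable guarded by a fresh unary source symbol.

**Pebble Games.** We write $\mathcal A\equiv^k\mathcal B$ if Duplicator can maintain a partial isomorphism forever in the $k$-pebble game on $\mathcal A$ and $\mathcal B$. A sentence is *$k$-invariant* if it has the same truth value on any two structures related by $\equiv^k$. Sentences of width at most $k$ are $k$-invariant [Imm82], as are sentences of $k$-variable infinitary logic [KV92].

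**Variable-Sorted Structures.** Consider a sentence in which no variable is bound twice. A *variable-sorted structure* for it gives each variable its own finite non-empty domain. It gives each *occurrence* of an atom its own relation, which is a set of assignments to the variables of that atom. Self-joins are thereby ignored. In the pebble game, Duplicator must answer in the domain of the same variable.

**Theorem 2.2 ([BC19, CMT26]).** *Let $G$ be a graph on $V\sqcup X$ with $\mathsf{tw}(G)\ge k\ge1$. Suppose that $X$ is non-empty and connected, $V$ is a clique, and every vertex of $V$ has a neighbour in $X$. Let $\Pi$ be a quantifier prefix on $V$ that is empty or ends with $\forall$. Let*
$$\chi=\Pi\ \exists X\bigwedge R_{uv}(u,v),$$
*with one atom for each edge $uv$ not contained in $V$. Then there are variable-sorted structures $\mathcal A\equiv^k\mathcal B$ with $\mathcal A\models\chi$ and $\mathcal B\not\models\chi$.*

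For $V\neq\emptyset$, this is the result on simple QCQs in [CMT26, Section 5]. For $V=\emptyset$, it is [BC19, Theorem 6], in the variable-sorted form given in the appendix of [CMT26].

**Ordinals.** We use ordinals only to prove termination. The natural (Hessenberg) sum $\oplus$ is commutative, associative and strictly increasing in each argument. A natural sum of finitely many ordinals below $\omega^\xi$ is below $\omega^\xi$.

## 3 Rewriting

All transformations in this section are effective. Bound variables are renamed whenever necessary.

### 3.1 Blocks and rules

**Definition 3.1.** We define three kinds of nested formulae by mutual induction.

- A *rule* is a formula $\forall\bar y\,(\beta_1\wedge\dots\wedge\beta_n\to B)$, where $n\ge0$, the $\beta_i$ are $\sigma$-atoms, and $B$ is a $\tau$-atom or an $\exists$-block. Its *own variables* are $\bar y$, its *parts* are $\beta_1,\dots,\beta_n,B$, and its *conclusion* is $B$.
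- A *$\forall$-block* is a linked rule.
- An *$\exists$-block* is a linked formula $\exists\bar x\,(B_1\wedge\dots\wedge B_n)$, where each $B_i$ is a $\tau$-atom or a $\forall$-block. Its own variables are $\bar x$, and its parts are the $B_i$.

Here a formula is *linked* if:

1. it has an own variable, and each own variable is free in some part;
2. each part has a free own variable; and
3. the own variables form a connected graph when two are joined if they are free in a common part.

A *block* is a $\tau$-atom, a $\forall$-block or an $\exists$-block. A *clause* is a formula $\gamma\to C$, where $\gamma$ is a guard and $C$ is a conjunction of blocks.

We give each block a *weight* $\mu$ and each rule a *rank*:

- a $\tau$-atom has weight $1$;
- the weight of an $\exists$-block is the natural sum of the weights of its parts;
- a rule with own variables $\bar y$ and conclusion $B$ has rank $\omega\cdot\mu(B)+|\bar y|$;
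- a $\forall$-block of rank $\xi$ has weight $\omega^\xi$.

The weight of a conjunction $C$ of blocks, and of a clause $\gamma\to C$, is the natural sum of the weights of these blocks. A formula is *lighter than $\xi$* if it is equivalent to a finite conjunction of clauses, each of weight less than $\xi$.

**Lemma 3.2.**

1. *If $C$ is a conjunction of blocks, then $\exists\bar x\,C$ is equivalent to a conjunction of blocks of the same weight.*
2. *A rule of rank $\xi$ is equivalent to a clause of weight at most $\omega^\xi$.*
3. *If $\psi$ is lighter than $\xi$, then the nested formula $\forall\bar y\,(\gamma\to\psi)$ is equivalent to a conjunction of rules of rank less than $\omega\cdot\xi$.*
4. *For clauses $\gamma_i\to C_i$ with $i\in I$,*
$$\exists\bar x\bigwedge_{i\in I}(\gamma_i\to C_i)\ \equiv\ \bigwedge_{J\subseteq I}\Bigl(\bigwedge_{i\in J}\gamma_i\to\exists\bar x\bigwedge_{i\in J}C_i\Bigr).$$

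*Proof.* (1) Move the own quantifiers of the $\exists$-blocks in $C$ to the front, and discard vacuous quantifiers. The remaining conjuncts are atoms and $\forall$-blocks. Each connected component of the quantified variables forms an $\exists$-block with the conjuncts that mention it. The other conjuncts move outside the quantifiers.

(2) Let $B$ be the conclusion. Let $\bar y_0$ consist of the own variables that are connected, in the sense of Definition 3.1, to an own variable free in $B$. Let $\gamma$ be the conjunction of the $\beta_i$ that avoid $\bar y_0$, with the remaining own variables existentially quantified. If $\bar y_0$ is empty, the rule is equivalent to $\gamma\to B$. Otherwise it is equivalent to $\gamma\to\forall\bar y_0\,(\beta\to B)$, where $\beta$ is the conjunction of the other $\beta_i$. The consequent here is a $\forall$-block of rank at most $\xi$.

(3) Distributing over conjunctions gives formulae $\forall\bar y\,(\gamma\wedge\gamma'\to B)$, with $B$ a block of weight less than $\xi$. If $B$ is a $\forall$-block, merge it with the outer implication; its conclusion also has weight less than $\xi$. Then turn the quantifiers inside the guards into universal quantifiers. Each resulting rule has rank $\omega\cdot\nu+n$ with $\nu<\xi$ and $n$ finite.

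(4) The guards do not mention $\bar x$. The implication from left to right is clear. For the converse, let $J$ be the set of indices of the true guards. ∎

By induction on its structure, every nested formula is equivalent to a conjunction of clauses: use (4) and (1) for $\exists$, and (3) and (2) for $\forall$. A final application of (3), with $\bar y$ empty and $\gamma=\top$, gives the following.

**Proposition 3.3.** *Every nested dependency can be transformed into an equivalent finite set of closed rules.*

### 3.2 The width of a rule

Let $C$ be a rule or an $\exists$-block. The vertices of the graph $G(C)$ are the free variables of the parts of $C$. Two vertices are adjacent if they are free in a common part, or are both free in $C$. For a closed rule $\rho$, let $\mathsf{tw}(\rho)$ be the maximum of $\mathsf{tw}(G(C))$, where $C$ ranges over $\rho$ and the non-atomic blocks in $\rho$.

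**Lemma 3.4.** *A closed rule $\rho$ with $\mathsf{tw}(\rho)<k$ can be transformed into an equivalent nested dependency of width at most $k$.*

*Proof.* We rewrite from the inside out. For an $\exists$-block we use the usual construction [DKV02]. Root a tree decomposition at a bag containing the free variables, place each part at a bag containing its free variables, and quantify each own variable at its highest bag.

Now let $C$ be a rule with conclusion $B$, and take a tree decomposition of $G(C)$ with bags of size at most $k$. Assign each $\sigma$-atom of the antecedent to a bag containing its variables. Attach two new leaf bags, consisting of the free variables of $C$ and of $B$ respectively. Let $X_0,\dots,X_n$ be the path from the first new bag to the second.

Let $\gamma_i$ be the conjunction of the atoms assigned to $X_i$ or to the subtrees that leave the path at $X_i$, with the variables outside $X_i$ existentially quantified. By the construction above, $\gamma_i$ can be written with width at most $k$. Then $C$ is equivalent to
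$$\forall(X_1\setminus X_0)\bigl(\gamma_1\to\forall(X_2\setminus X_1)(\gamma_2\to\cdots(\gamma_n\to B)\cdots)\bigr),$$
and the $i$-th implication has its free variables in $X_i$. To comply with the grammar, for each $y\in X_i\setminus X_{i-1}$ add to $\gamma_i$ the projection onto $y$ of an antecedent atom containing $y$. This preserves the meaning and the width bound. ∎

### 3.3 Derivatives

Fix a number $h$. A *domain guard* for $\bar w=(w_1,\dots,w_\ell)$ is a guard stating, for each $i$, that $w_i$ occurs in a specified position of a specified source relation. There are finitely many domain guards for each $\ell$. For $\ell=0$, the only one is $\top$.

**Definition 3.5.** The *derivative* is defined by mutual induction, with $\bar w$ a tuple of fresh universal variables.

- For a $\tau$-atom $\alpha$, let $\partial\alpha=\partial^{\bar w}\alpha=\top$.
- For a rule $C=\forall\bar y\,(\beta\to B)$, let
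$$\partial^{\bar w}C=\forall\bar y\,(\beta\to\partial B)\ \wedge\bigwedge_{y\in\bar y,\ v\in\bar y\bar w,\ v\ne y}C_{y:=v}.$$
Here $C_{y:=v}$ is obtained from $C$ by dropping the quantifier on $y$ and substituting $v$ for $y$.
- For an $\exists$-block $B=\exists\bar x\,(B_1\wedge\dots\wedge B_n)$, let $\partial B$ be the conjunction of the formulae
$$\forall\bar w\,\Bigl(\delta\to\exists\bar x\,\bigl(\partial^{\bar w}B_i\wedge\bigwedge_{j\ne i}B_j\bigr)\Bigr)\tag{1}$$
over all $i\le n$, all lengths $|\bar w|\le h$, and all domain guards $\delta$ for $\bar w$.

For a closed rule $\rho$, we write $\partial_h\rho$ for $\partial^{\bar w}\rho$ with $\bar w$ empty.

Informally, (1) weakens one part of the block. If that part is a $\forall$-block, its full conclusion is still required for tuples that repeat a value or meet $\bar w$. For all other tuples, only the derivative of its conclusion is required.

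**Lemma 3.6.** *Every closed rule $\rho$ entails $\partial_h\rho$. Moreover, $\partial_h\rho$ can be transformed into an equivalent finite set of closed rules, each of smaller rank than $\rho$.*

*Proof.* The entailment is immediate by induction. For the second assertion, we prove two statements simultaneously.

(a) For every rule $C$, the formula $\partial^{\bar w}C$ is equivalent to a conjunction of rules of smaller rank than $C$.

(b) For every $\exists$-block $B$, the consequent in (1) is lighter than $\mu(B)$.

If $B_i$ is an atom, (b) follows from Lemma 3.2(1). If $B_i$ is a $\forall$-block, then by (a) and Lemma 3.2(2), the formula $\partial^{\bar w}B_i$ is equivalent to a conjunction of clauses of weight less than $\mu(B_i)$. As $\mu(B_i)$ is a power of $\omega$, the natural sum of all these weights is less than $\mu(B_i)$. Now (b) follows from Lemma 3.2(4) and (1).

For (a), write $C=\forall\bar y\,(\beta\to B)$. Substituting for a free variable turns a block into a block of the same weight. So each $C_{y:=v}$ is a rule of smaller rank. The conjunct $\forall\bar y\,(\beta\to\partial B)$ is valid if $B$ is an atom. Otherwise, by (b), it is equivalent to a conjunction of formulae $\forall\bar y\bar w\,(\beta\wedge\delta\to\psi)$ with $\psi$ lighter than $\mu(B)$. Lemma 3.2(3) turns these into rules of rank less than $\omega\cdot\mu(B)$. ∎

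## 4 Main Results

The first ingredient is a lower bound for a single rule in which self-joins are ignored.

**Theorem 4.1.** *If $\rho$ is a closed rule with $\mathsf{tw}(\rho)\ge k\ge1$, then there are variable-sorted structures $\mathcal A\equiv^k\mathcal B$ with $\mathcal A\models\rho$ and $\mathcal B\not\models\rho$.*

The second says what such a pair implies when self-joins and other rules are present. Write $|\mathcal B|$ for the total number of elements of $\mathcal B$.

**Theorem 4.2.** *Let $\Phi$ be a $k$-invariant finite set of closed rules, and let $\rho\in\Phi$ have $m$ variables, each bound once. Suppose that $\mathcal A\equiv^k\mathcal B$ are variable-sorted structures with $\mathcal A\models\rho$ and $\mathcal B\not\models\rho$. Then, for $h=m|\mathcal B|^m$,*
$$\Phi\ \equiv\ (\Phi\setminus\{\rho\})\cup\{\partial_h\rho\}.$$

Together they give a rewriting procedure that reaches width $k$ whenever any sentence does.

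**Theorem 4.3.** *Given a nested dependency $\varphi$ and $k\ge1$, one can compute a nested dependency $\varphi^{(k)}$ of width at most $k$ such that $\varphi\models\varphi^{(k)}$ and the following are equivalent:*

1. *$\mathsf{logwidth}(\varphi)\le k$;*
2. *$\varphi$ is $k$-invariant;*
3. *$\varphi\equiv\varphi^{(k)}$.*

*Proof.* Transform $\varphi$ into a set $\Phi$ of closed rules. While $\Phi$ contains a rule $\rho$ with $\mathsf{tw}(\rho)\ge k$, do the following. Find structures as in Theorem 4.1; exhaustive search suffices, since $\equiv^k$ is decidable. Compute $h$ as in Theorem 4.2, and replace $\rho$ by the rules that Lemma 3.6 provides for $\partial_h\rho$.

Each step replaces a rule by finitely many rules of smaller rank, so the process terminates by König's lemma. Apply Lemma 3.4 to the remaining rules, and let $\varphi^{(k)}$ be the conjunction of the results. By Lemma 3.6, $\varphi\models\varphi^{(k)}$.

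Clearly (3) implies (1), and (1) implies (2). Assume (2). By Theorem 4.2, each step preserves the meaning of $\Phi$, and hence also its $k$-invariance. This gives (3). ∎

*Proof of Theorem 1.1.* Use Theorem 2.1 to test whether $\varphi$ is valid, and if so output $\top$. Otherwise its logical width is positive, because $\varphi$ holds whenever all target relations are full. Test $\varphi^{(k)}\models\varphi$ for $k=1,2,\dots$, and output $\varphi^{(k)}$ at the first success. By Theorem 4.3, this happens at $k=\mathsf{logwidth}(\varphi)$. ∎

**Corollary 4.4.** *If no relation symbol occurs twice in the closed rule $\rho$, and $\mathsf{tw}(\rho)\ge1$, then $\mathsf{logwidth}(\rho)=\mathsf{tw}(\rho)+1$.*

*Proof.* The upper bound is Lemma 3.4. For the lower bound, apply Theorem 4.1 with $k=\mathsf{tw}(\rho)$, and regard each structure as one-sorted on the disjoint union of its domains. Duplicator's strategy still wins. The guards confine each universal variable to its domain. An existential variable satisfies no atom outside its domain, and so gains nothing by leaving it. Hence the truth values of $\rho$ are unchanged. ∎

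**Corollary 4.5.** *Given a finite set $\Sigma$ of source-to-target tgds and $k\ge1$, it is NP-complete to decide whether $\mathsf{logwidth}(\Sigma)\le k$.*

*Proof.* A *specialisation* of a tgd is obtained by identifying universal variables and deleting target atoms and unused existential variables. It is entailed by the tgd.

Splitting conclusions into connected components turns $\Sigma$ into closed rules that are specialisations of its members. In the derivative of such a rule, the conjuncts (1) with $\bar w$ non-empty are redundant. So the procedure of Theorem 4.3 can be run using specialisations only. Consequently, $\mathsf{logwidth}(\Sigma)\le k$ if and only if $\Sigma$ is entailed by those specialisations $\rho$ of its members that are closed rules with $\mathsf{tw}(\rho)<k$.

A source-to-target tgd follows from a set of others exactly when its conclusion maps into the chase of its antecedent, with the universal variables fixed (see Section 6.1). Such a map needs one rule application for each atom of the conclusion. These applications, the specialisations they use, and suitable tree decompositions form a certificate of polynomial size.

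For hardness, let $G$ be a connected graph with at least one edge. By Corollary 4.4, the tgd $\forall y\,(D(y)\to\exists V(G)\bigwedge_{uv\in E(G)}R_{uv}(u,v))$ has logical width $\mathsf{tw}(G)+1$. Deciding treewidth is NP-hard [ACP87]. ∎

## 5 Variable-Sorted Rules

This section proves Theorem 4.1. We make blocks simulate binary relations, adapting the contraction of regions in [CMT26] so that it treats both quantifiers symmetrically.

A variable-sorted structure is *copied from* another one, $\mathcal D$, if two conditions hold. Each of its domains is a finite disjoint union of tagged copies of domains of $\mathcal D$. Each of its relations is defined, for each choice of tags, by a quantifier-free formula over $\mathcal D$, with equality allowed. Applying the same tags and formulae to two structures preserves $\equiv^k$: Duplicator repeats the tag and uses the original strategy on the underlying element.

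A *binary condition* is a relation, defined in this way, on two variables that need not be distinct.

**Lemma 5.1.** *Suppose that domains copied from $\mathcal D$ have been fixed for the free variables of a block $B$. Let $S_1(u_1,v_1),\dots,S_p(u_p,v_p)$ be binary conditions on these variables. The bound variables and atoms of $B$ can be interpreted, by tags and formulae that do not depend on $\mathcal D$, so that $B$ expresses:*

1. *$\bigvee_i S_i$, if $B$ is an atom or an $\exists$-block;*
2. *$\bigwedge_i S_i$, if $B$ is an atom or a $\forall$-block.*

*Proof.* We use induction on $B$; for atoms the claim is immediate. If $p=0$, make all $\sigma$-atoms true, and make all $\tau$-atoms false for (1) and true for (2).

Let $p\ge1$. Both an $\exists$-block and the negation of a $\forall$-block have the form $\exists Z\,(P_1\wedge\dots\wedge P_n)$, where $Z$ is the set of own variables. Each $P_j$ is an atom, a $\forall$-block, or the negation of an atom or an $\exists$-block. By induction, $P_j$ can express any conjunction of binary conditions on its free variables. It suffices to make this formula express $\bigvee_iS_i$, since (2) then follows by negating the conditions.

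Give each $z\in Z$ a copy of the set of pairs $(i,a)$, where $i\le p$ and $a$ lies in the domain of $u_i$. Make $P_j$ express the following requirements on its free variables:

- any two variables of $Z$ carry the same pair;
- if $z\in Z$ carries $(i,a)$ and $u_i$ is free in $P_j$, then $u_i=a$;
- if $z\in Z$ carries $(i,a)$ and $v_i$ is free in $P_j$, then $S_i(a,v_i)$.

Since the block is linked, these requirements force all variables of $Z$ to carry a single pair $(i,a)$. Moreover, each of $u_i$ and $v_i$ shares a part with a variable of $Z$. So the formula says that $u_i=a$ and $S_i(a,v_i)$ for some $(i,a)$. ∎

*Proof of Theorem 4.1.* Choose $C$, either $\rho$ or a block inside it, with $\mathsf{tw}(G(C))\ge k$. Let $C^*$ be $C$ if $C$ is an $\exists$-block, and $\neg C$ otherwise. Write $C^*=\exists Z\bigwedge_jP_j$ as above.

If $C=\rho$, let $G$ be a connected component of $G(C)$ of treewidth at least $k$. Let $X$ be its vertex set, and let $V$ and $\Pi$ be empty.

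Otherwise let $G=G(C)$, let $X=Z$, and let $V$ be the set of free variables of $C$. Let $\Pi$ list the quantifiers that bind $V$, in their order in $\rho$, and dualise them if $C$ is a $\forall$-block. If $V\ne\emptyset$, then $V$ contains an own variable of the block or rule immediately above $C$. Hence $\Pi$ ends with $\forall$. The other hypotheses of Theorem 2.2 hold because $C$ is linked.

In either case Theorem 2.2 gives a sentence $\chi$ and two structures. From each we copy a structure for $\rho$. By Lemma 5.1, let $P_j$ express the conjunction of those atoms of $\chi$ whose two variables are free in $P_j$. Make every atom outside $C$ true, and give each remaining variable a copy of some fixed domain.

Every edge of $G$ not contained in $V$ lies in a part. So $C^*$ expresses $\exists X\bigwedge R_{uv}(u,v)$. It follows that $\rho$ expresses $\chi$ if $C$ is an $\exists$-block, and $\neg\chi$ otherwise. The two copied structures are therefore related by $\equiv^k$ and disagree on $\rho$. ∎

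## 6 Proof of Theorem 4.2

Fix $\Phi,\rho,\mathcal A,\mathcal B$ and $h$ as in the theorem. Assume that no variable is bound twice in $\Phi$, and distinguish different occurrences of the same atom. One entailment is Lemma 3.6. For the other, fix a structure $M$ that satisfies $\Phi\setminus\{\rho\}$ and $\partial_h\rho$. We must show that $M\models\Phi$.

We first use $\mathcal A$ and $\mathcal B$ to retract the chase of $M$ onto a part that contains no complete copy of a certain pattern. We then use the derivative to map that part into $M$.

### 6.1 The chase

Let $C$ be a block inside the conclusion of a rule of $\Phi$. Its *scope* is the set of universal variables bound above it. Its *premises* are the $\sigma$-atoms in the antecedents above it. An *instance* of $C$ in a structure is a pair $(C,a)$, where $a$ is an assignment to the scope that satisfies the premises. It is *atomic* if $C$ is an atom.

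For a universal variable $v$, let $B_v$ be the conclusion of the rule that binds $v$. For an existential variable $v$, let $B_v$ be the $\exists$-block that binds $v$. Write $a|_v$ for the restriction of $a$ to the scope of $B_v$.

*Witnesses* are values $f(x,a)$, one for each existential variable $x$ and each instance $(B_x,a)$. They *satisfy* an atomic instance $(\alpha,a)$ if $\alpha$ holds under the assignment $y\mapsto a(y)$, $x\mapsto f(x,a|_x)$. By Skolemisation, a closed rule holds if and only if some witnesses satisfy all its atomic instances. This applies to one-sorted and variable-sorted structures alike.

The *chase* $H$ contains the elements of $M$ and a new element $(x,a)$ for each existential variable $x$ and each instance $(B_x,a)$ in $M$. Its $\sigma$-facts are those of $M$. For each atomic instance $(\alpha,a)$ in $M$, it has the $\tau$-fact $\alpha[a]$ obtained by substituting $a(y)$ for $y$ and $(x,a|_x)$ for $x$. It has no other $\tau$-facts. We use two properties.

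**(C1)** If there is a homomorphism $H\to M$ that fixes $M$ pointwise, then $M\models\Phi$.

**(C2)** If $N\models\Phi$, then every $\sigma$-homomorphism $g\colon M\to N$ extends to a homomorphism $H\to N$.

For (C1), the images of the new elements are witnesses. For (C2), send $(x,a)$ to the witness $f(x,g\circ a)$ in $N$.

### 6.2 Placements

Let $B_0$ be the conclusion of $\rho$. Since $\mathcal B\not\models\rho$, there is an instance $(B_0,b_0)$ in $\mathcal B$ such that $B_0$ is false under $b_0$.

A *test* is an instance $(C,b)$ in $\mathcal B$ of a block of $\rho$, where $b$ extends $b_0$. By the choice of $b_0$, no witnesses in $\mathcal B$ satisfy all atomic tests. A *slot* is a pair $(y,b)$, where $y$ is universal and $(B_y,b)$ is a test. There are at most $h$ slots.

**Definition 6.1.** Let $\varepsilon$ be an injection from the slots into $M$. For a test $(C,b)$, let $\varepsilon b$ be the assignment $y\mapsto\varepsilon(y,b|_y)$ on the scope of $C$. We call $\varepsilon$ a *placement* if $(C,\varepsilon b)$ is an instance in $M$ for every test $(C,b)$. These instances are said to *belong to* $\varepsilon$.

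We say that the element $\varepsilon(y,b)$ has *role* $y$ in $\varepsilon$. For a test $(B_x,b)$, we say that the element $(x,\varepsilon b)$ has role $x$ in $\varepsilon$. Since $\varepsilon$ is injective, an element of $H$ has at most one role in it.

### 6.3 Lifting $\mathcal A$ and $\mathcal B$

For $\mathcal D\in\{\mathcal A,\mathcal B\}$, we define a one-sorted structure $H_{\mathcal D}$. A *lift* of an element $v$ of $H$ is a pair $(v,\lambda)$. Here $\lambda$ assigns, to each placement $\varepsilon$ in which $v$ has a role, an element of the domain of that role in $\mathcal D$. We call $\lambda(\varepsilon)$ the *$\varepsilon$-coordinate* of the lift. The universe of $H_{\mathcal D}$ is the set of all lifts. Its facts are as follows.

- **Source facts.** Take a $\sigma$-fact $t$ of $M$ and choose one lift for each of its elements. The lifted fact is included provided that the following holds. Whenever an instance $(C,a)$ belongs to a placement $\varepsilon$, and $a$ maps a premise $\beta$ of $C$ to $t$, the $\varepsilon$-coordinates of the lifts satisfy $\beta$ in $\mathcal D$.
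- **Target facts.** Take an atomic instance $(\alpha,a)$ in $M$. For each variable of $\alpha$, choose a lift of the element that replaces it in $\alpha[a]$. The instance *justifies* the resulting fact if, for every placement $\varepsilon$ to which the instance belongs, the $\varepsilon$-coordinates satisfy $\alpha$ in $\mathcal D$. A $\tau$-fact is included if some instance justifies it.

The projection $\pi\colon H_{\mathcal D}\to H$, given by $(v,\lambda)\mapsto v$, is a homomorphism.

**Lemma 6.2.** $H_{\mathcal A}\models\Phi$.

*Proof.* Fix witnesses $f$ for $\rho$ in $\mathcal A$. Let $(C,\tilde a)$ be an instance in $H_{\mathcal A}$, and put $a=\pi\circ\tilde a$. Then $(C,a)$ is an instance in $M$. If it belongs to $\varepsilon$, let $\tilde a^\varepsilon$ assign to each $y$ the $\varepsilon$-coordinate of $\tilde a(y)$. By the definition of the source facts, $(C,\tilde a^\varepsilon)$ is an instance in $\mathcal A$.

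As the witness for $x$ and $(B_x,\tilde a)$, take the lift of $(x,a)$ whose $\varepsilon$-coordinate is $f(x,\tilde a^\varepsilon)$, for every $\varepsilon$ to which $(B_x,a)$ belongs.

Consider an atomic instance $(\alpha,\tilde a)$. If $(\alpha,a)$ belongs to $\varepsilon$, then so does $(B_x,a|_x)$ for each existential variable $x$ of $\alpha$. The $\varepsilon$-coordinates of the arguments of $\alpha$ are therefore $\tilde a^\varepsilon(y)$ and $f(x,\tilde a^\varepsilon|_x)$. These satisfy $\alpha$ in $\mathcal A$. Hence $(\alpha,a)$ justifies the required fact. ∎

**Lemma 6.3.** $H_{\mathcal A}\equiv^kH_{\mathcal B}$.

*Proof.* Duplicator runs one game on $\mathcal A$ and $\mathcal B$ for each placement. When Spoiler puts a pebble on a lift of $v$, Duplicator enters each coordinate as a move of that pebble in the corresponding game. The answers form a lift of $v$ in the other structure, and Duplicator plays this lift.

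Whether pebbled lifts are equal, or form a fact, is determined by their projections and by the atomic formulae that their coordinates satisfy in each game. The strategy preserves both. ∎

### 6.4 Retracting the chase

**Lemma 6.4.** *There is a set $F$ of atomic instances in $M$ such that:*

1. *some endomorphism of $H$ fixes $M$ pointwise and maps each $\tau$-fact to a fact $\alpha[a]$ with $(\alpha,a)\in F$;*
2. *every placement has an atomic instance that is not in $F$.*

*Proof.* By Lemmas 6.2 and 6.3 and $k$-invariance, $H_{\mathcal B}\models\Phi$.

For $v\in M$, let $o(v)$ be the lift in $H_{\mathcal B}$ whose $\varepsilon$-coordinate is $b(y)$ whenever $v=\varepsilon(y,b)$. This is well defined because placements are injective. Every test satisfies its premises in $\mathcal B$, so $o$ is a $\sigma$-homomorphism. By (C2), it extends to a homomorphism $\eta\colon H\to H_{\mathcal B}$.

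The endomorphism $e=\pi\circ\eta$ of $H$ fixes $M$ pointwise. As $H$ is finite, $e^n$ is idempotent for some $n\ge1$. Put $s=\eta\circ e^{n-1}$. Then $s$ is a homomorphism that agrees with $o$ on $M$. Since $\pi\circ s=e^n$, the element $s(v)$ is a lift of $v$ for every $v$ in the image of $e^n$.

Let $t$ be the image under $e^n$ of a $\tau$-fact of $H$. Then $s(t)$ is a fact of $H_{\mathcal B}$ that projects to $t$. Choose an instance $(\alpha,a)$ that justifies $s(t)$; necessarily $\alpha[a]=t$. Let $F$ be the set of the chosen instances. Then (1) holds for $e^n$.

Suppose that all atomic instances of a placement $\varepsilon$ lie in $F$. For a test $(B_x,b)$, let $g(x,b)$ be the $\varepsilon$-coordinate of $s((x,\varepsilon b))$ if $(x,\varepsilon b)$ is in the image of $e^n$. Otherwise choose $g(x,b)$ arbitrarily in the domain of $x$.

Let $(\alpha,b)$ be an atomic test. The instance $(\alpha,\varepsilon b)$ lies in $F$, so it justifies $s(\alpha[\varepsilon b])$. The $\varepsilon$-coordinates of this fact therefore satisfy $\alpha$ in $\mathcal B$. They are $b(y)$ for the universal variables and $g(x,b|_x)$ for the existential ones. So $g$ satisfies every atomic test, contrary to the choice of $b_0$. This proves (2). ∎

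### 6.5 Using the derivative

Fix $F$ as in Lemma 6.4. Consider a rule with own variables $\bar y$ and conclusion $B$. An instance $(B,a')$ in $M$ is *fresh for* a set $W\subseteq M$ if $a'$ maps $\bar y$ injectively into $M\setminus W$.

We define by induction when an instance $(C,a)$ in $M$, with $C$ inside $B_0$, is *full*.

- If $C$ is an atom, it is full when it lies in $F$.
- If $C$ is an $\exists$-block, it is full when $(B_i,a)$ is full for every part $B_i$.
- If $C$ is a $\forall$-block with conclusion $B$, it is full when, for every $W\subseteq M$ with $|W|\le h$, there is a full instance $(B,a')$ that extends $a$ and is fresh for $W$.

**Lemma 6.5.** *No instance $(B_0,a)$ with $a$ injective is full.*

*Proof.* Suppose that $(B_0,a)$ is full and $a$ is injective. We construct a placement $\varepsilon$ from the top down, so that $(C,\varepsilon b)$ is full for every test $(C,b)$. Begin with $\varepsilon(y,b_0)=a(y)$ for the own variables $y$ of $\rho$. Fullness passes from an $\exists$-block to its parts.

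Let $(C,b)$ be a test, where $C$ is a $\forall$-block with conclusion $B$ and $(C,\varepsilon b)$ is full. Process the tests $(B,b')$ that extend $b$ one at a time. For each, let $W$ be the set of values of $\varepsilon$ chosen so far, so that $|W|\le h$. Choose a full instance $(B,a')$ that extends $\varepsilon b$ and is fresh for $W$. Put $\varepsilon(y,b')=a'(y)$ for the own variables $y$ of $C$.

Freshness keeps $\varepsilon$ injective. We obtain a placement all of whose atomic instances lie in $F$, contradicting Lemma 6.4(2). ∎

Let $(C,a)$ be an instance in $M$, and let $c$ assign elements of $M$ to the existential variables bound above $C$. Call $(C,a)$ *realisable over $c$* if witnesses in $M$ can be chosen for the existential variables bound in $C$ so that, together with $c$, they satisfy every $(\alpha,a')\in F$ with $\alpha$ in $C$ and $a'$ extending $a$. This is certainly the case if $C$ holds in $M$ under $a$ and $c$.

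**Lemma 6.6.** *Let $B$ be an atom or an $\exists$-block of $\rho$. If the instance $(B,a)$ is not full, and $\partial B$ holds in $M$ under $a$ and $c$, then $(B,a)$ is realisable over $c$.*

*Proof.* We use induction on $B$. If $B$ is an atom, then $(B,a)\notin F$ and there is nothing to satisfy.

Let $B=\exists\bar x\bigwedge_jB_j$, and choose $i$ such that $(B_i,a)$ is not full. If $B_i$ is an atom, let $W=\emptyset$. Otherwise let $W$ be a set of at most $h$ elements that shows that $(B_i,a)$ is not full. We may assume that each element of $W$ occurs in a $\sigma$-fact, since instances use no other elements.

Let $\bar w$ enumerate $W$, and choose a domain guard that it satisfies. The corresponding conjunct (1) of $\partial B$ gives values for $\bar x$ under which $\partial^{\bar w}B_i$ holds, and so does $B_j$ for each $j\ne i$. Add these values to $c$. Each $(B_j,a)$ with $j\ne i$ is then realisable. So is $(B_i,a)$ if $B_i$ is an atom, since it is not in $F$.

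Suppose that $B_i$ is a $\forall$-block with conclusion $B'$. Let $(B',a')$ be an instance that extends $a$.

- If it is not fresh for $W$, then $a'$ identifies two own variables of $B_i$ or sends one into $W$. One of the conjuncts $(B_i)_{y:=v}$ shows that $B'$ holds under $a'$ and $c$. So the instance is realisable.
- If it is fresh for $W$, then it is not full, by the choice of $W$. The first conjunct of $\partial^{\bar w}B_i$ shows that $\partial B'$ holds under $a'$ and $c$. So the instance is realisable by induction.

Different parts, and different extensions $a'$, involve disjoint sets of witnesses. The choices can therefore be combined. ∎

We can now finish the proof of Theorem 4.2. Let $(B_0,a)$ be an instance in $M$. If $a$ is not injective, then a conjunct $\rho_{y:=v}$ of $\partial_h\rho$ shows that $B_0$ holds under $a$. If $a$ is injective, then the instance is not full by Lemma 6.5, while $\partial B_0$ holds under $a$; so Lemma 6.6 applies. In both cases $(B_0,a)$ is realisable.

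The other rules of $\Phi$ hold in $M$. So there are witnesses in $M$ that satisfy every instance in $F$. They define a map from $H$ to $M$ that fixes $M$ pointwise and preserves each fact $\alpha[a]$ with $(\alpha,a)\in F$. Composing this map with the endomorphism of Lemma 6.4(1) gives a homomorphism $H\to M$ that fixes $M$ pointwise. By (C1), $M\models\Phi$. ∎

## 7 Conclusions

We have shown that the logical width of a nested dependency is computable and is attained by rewriting within the language. The proof needs no notion of core for nested dependencies. The interaction between repeated symbols is absorbed by the retraction in Lemma 6.4, and the derivative describes what survives it.

Two questions remain. First, we establish termination of the rewriting but give no useful bound on the size of $\varphi^{(k)}$. How much larger than $\varphi$ must an equivalent dependency of least width be? Second, our argument depends on having a single chase. Does it remain true that negation saves no variables when conclusions may contain disjunctions?
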